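# One-Dimensional Dissipative Parabolic PDE Systems With Arbitrary Bounded Inputs Have Finitely Many Responses for Almost Every Boundary Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based fault diagnosis of parabolic partial differential equations (PDEs) presumes that the plant settles into a recurrent motion. This paper proves that it does, for almost every boundary value, whenever the input is recurrent and the solution is bounded. We consider semilinear equations on an interval, with constant Dirichlet data and a reaction term whose state derivative is locally Lipschitz. The main theorem allows an arbitrary bounded measurable input. For all values of one boundary datum outside a set of Hausdorff dimension at most $1/2$, any two bounded solutions either merge at the rate $\exp(-t^{1-o(1)})$ or stay uniformly apart. The exceptional set depends on the system and the input, but not on the initial states. For almost every value, a dissipative system has finitely many solutions which together attract all solutions. This gives a finite bank of references for asymptotic fault detection and isolation. Examples show that the dimension $1/2$ is optimal and that recurrence can fail at an exceptional value.

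**Index Terms:** Partial differential equations, nonautonomous systems, recurrence, zero number, Floquet bundles, deterministic learning, fault detection and isolation.

## I. Introduction

Distributed parameter systems such as catalytic reactors are commonly operated under time-varying inputs, with poorly known reaction terms. One way to monitor them is to store their steady behavior in each operating mode and compare it with measurements. Zhang, Yuan, Zeng and Wang [1] developed a fault detection and isolation (FDI) scheme of this kind for parabolic PDEs in one spatial dimension, using deterministic learning [2]. Their Assumption 1 requires both the input and the state to be recurrent. An operator can arrange this for the input, but recurrence of the state is a property of the unknown dynamics. Two questions therefore underlie the approach. Does a recurrent input produce a recurrent response? Can finitely many stored responses represent all possible long-time behavior?

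For constant and periodic inputs, the long-time behavior is well understood. Bounded solutions of autonomous equations on an interval converge to equilibria [3], [4], and Sard-type arguments give finitely many equilibria in a bounded set for generic data [5]. Under periodic forcing, bounded solutions converge to periodic solutions [6], [7].

This picture breaks down for almost periodic forcing. Shen and Yi [8], [9] showed that a limit set contains at most two minimal sets, each almost automorphic. However, the limit set need not be minimal, and the minimal sets need not be almost periodic; see also [10]. Positive results for monotone systems use additional stability hypotheses [11], [12], and sufficient conditions for entrainment of ordinary differential equations are given in [13]. For monotone families of interval skew products, Kleptsyn and Volk [14] showed that the nonwandering set has measure zero except at countably many parameters. For arbitrary inputs, Ceni *et al.* [15] introduced the echo index, which counts uniformly attracting responses, and determined it for contracting, weakly driven and strongly driven neural networks. None of these results gives convergence of all solutions of a general nonlinear parabolic equation under an arbitrary input.

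In this paper, we obtain such a theorem by discarding a small set of values of one boundary constant. Two observations make this possible. First, the zero number of the difference of two solutions is nonincreasing even when their boundary constants differ. All solutions, for all boundary values, can therefore be placed on one Lipschitz curve in a time-averaged sense. Second, the boundary constant drives each Floquet mode with a fixed sign, which excludes neutral behavior at most boundary values.

The linear tools are due to Angenent [16] and to Chow, Lu and Mallet-Paret [17]. We also use the determinant construction of Karlin and McGregor [18] and the Auslander–Ellis proximality argument [19]. The idea that very few measurements determine long-time behavior in one dimension is familiar from determining nodes [20].

For Dirichlet data and reaction terms with a locally Lipschitz state derivative, the contributions are:

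(i) For every bounded input and every boundary value outside a set of dimension at most $1/2$, any two bounded solutions merge or stay uniformly apart.

(ii) The number of responses in a bounded region is dominated, almost everywhere, by an integrable function of the boundary value. The bound on its integral does not depend on how the input varies in time.

(iii) For recurrent inputs and nonexceptional boundary values, every bounded solution merges with a recurrent one.

Section II gives the preliminaries and the problem. Section III studies the boundary flux, and Section IV constructs the exceptional set. Section V proves the main theorems. Section VI applies them to FDI, Section VII contains examples, and Section VIII concludes.

**Notation.** $\|\cdot\|$ is the supremum norm on $[0,\pi]$, and $\dim_H$ is Hausdorff dimension. For a function $A$ of time, $A(s,t):=A(t)-A(s)$.

## II. Preliminaries and Problem Formulation

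### A. Zero Number and Floquet Solutions

Let $\mathcal Q$ be the closed ball of radius $K$ in $L^\infty((0,\pi)\times\mathbb R)$. It is compact in the weak-* topology. For $q\in\mathcal Q$ and a constant $h$, consider

$$w_t=w_{zz}+q(z,t)w,\qquad w(0,t)=h,\quad w(\pi,t)=0. \tag{1}$$

Since $|h|\le\|w(t)\|$, the maximum principle and parabolic smoothing give

$$\sup_{0\le s\le1}\|w(t+s)\|+\|w(t+1)\|_{C^1}\le C\|w(t)\|. \tag{2}$$

**Lemma 1** ([16]). *Let $w$ be a nonzero solution of (1). After the initial time, the number $Z(t)$ of zeros of $w(\cdot,t)$ in $(0,\pi)$ is finite and nonincreasing. If $w(\cdot,t)$ has a multiple zero in $[0,\pi]$, then $Z(t_1)>Z(t_2)$ for $t_1<t<t_2$.*

For $h\ne0$, odd reflection at $\pi$ reduces this to the case of two nonzero boundary values treated in [16].

**Lemma 2** ([17]). *For $q\in\mathcal Q$ and $h=0$, equation (1) has solutions $v_k[q]$, $k=0,1,\dots$, defined for all real times, with the following properties.*

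*(i) At each time, $v_k$ has exactly $k$ zeros in $(0,\pi)$. All its zeros in $[0,\pi]$ are simple, and $\partial_zv_k(0,t)>0$.*

*(ii) The profile $v_k[q](t)/\|v_k[q](t)\|\in C^1[0,\pi]$ is a continuous function of the translate $q(\cdot,t+\cdot)\in\mathcal Q$.*

*(iii) Every nontrivial combination of $v_0(t),\dots,v_k(t)$ has at most $k$ zeros in $(0,\pi)$.*

*(iv) Every nonzero solution $w$ on a half-line, with $h=0$, satisfies $\|w(t)-av_k(t)\|=o(\|v_k(t)\|)$ for some $a\neq0$, where $k=\lim_{t\to\infty}Z(t)$.*

Part (iv) is the leading term of the Floquet expansion, combined with the exponential separation of the bundles.

Reversing time gives solutions $\psi_k[q]$ of the adjoint Dirichlet problem $-\psi_t=\psi_{zz}+q\psi$ with properties (i)–(iii). By (i), (ii) and compactness of $\mathcal Q$, there is $c_k>0$ such that

$$\partial_z\psi_k(0,t)\ge c_k\|\psi_k(t)\|\qquad\text{for all }q,\ t. \tag{3}$$

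### B. Problem Formulation

Consider the system

$$x_t=x_{zz}+f(z,x,u(t)),\qquad x(0,t)=\mu,\quad x(\pi,t)=\nu. \tag{4}$$

The input $u$ and the constant $\nu$ are fixed, and $\mu\in\mathbb R$ is a parameter. The model of [1] with Dirichlet data takes this form after an exponential change of unknown removes the convection term and the variables are rescaled.

**Assumption 1.** The input $u$ is measurable on $[0,\infty)$ with values in a compact set $\mathbb U\subset\mathbb R^p$. The function $f$ is Borel measurable and differentiable in $x$. For each $R$ there is $K_R$ such that, on $[0,\pi]\times[-R,R]\times\mathbb U$, we have $|f|,|f_x|\le K_R$ and $f_x$ is $K_R$-Lipschitz in $x$.

Solutions are strong solutions on a half-line $[t_x,\infty)$, with any $t_x\ge0$. Two solutions *merge* if $\|x(t)-x'(t)\|\to0$. A *response* is an equivalence class of bounded solutions under merging.

An *$R$-solution* is a solution, for any value of $\mu$, with $\|x(t)\|_{C^1}\le R$ throughout its domain. After one time unit, every bounded solution is an $R$-solution for some integer $R$. We write $\mu(x)$ for its boundary value and

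$$r_x(t):=x_z(\pi,t)$$

for its flux at the opposite end. Let $n_R(\mu)$ be the number of responses with boundary value $\mu$ that contain an $R$-solution. Our aim is to bound $n_R$ and describe the responses.

In Sections III and IV, $R$ is fixed and $K=K_R$. The positive constants $c,C$ depend only on $R$ and $K$.

The difference $w=y-x$ of two $R$-solutions solves (1), with $h=\mu(y)-\mu(x)$ and

$$q=q_{xy}:=\int_0^1f_x(z,x+sw,u)\,ds.$$

We extend $q_{xy}$ by zero to earlier times. On the common domain of $x$ and $y$,

$$\|q_{xy}(t)-q_{xx}(t)\|\le K\|w(t)\|. \tag{5}$$

## III. Parametrization of Solutions by the Boundary Flux

This section shows that one signed time average controls the average distance between two solutions.

**Lemma 3.** *There is an integer $Z_0=Z_0(K)$ such that the difference $w=y-x$ of any two $R$-solutions has the following properties.*

*(i) Either $\|w(t)\|=O(2^{-t})$, or $Z(t)\le Z_0$ for all large $t$.*

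*(ii) There are at most $Z_0$ times, called crossings, such that*

$$\int_W\|w\|\,dt\le C\left|\int_W(r_y-r_x)\,dt\right|+C \tag{6}$$

*for every bounded interval $W$ in the common domain with no crossing in its interior.*

*Proof.* Put $D_n=\|w(n)\|$, and call the integer $n$ *slow* if $D_{n+1}>D_n/2$. We claim that every slow $n$ satisfies

$$Z(n+1)\le Z_0,\qquad \int_n^{n+1}|w_z(\pi,t)|\,dt\ge cD_n. \tag{7}$$

Otherwise, there are solutions $w^i$ of equations (1) on $[0,1]$, with $\|w^i(0)\|=1$ and $\|w^i(1)\|>1/2$, for which either the zero number at time $1$ tends to infinity or the flux integral tends to zero. Pass to a subsequence on which the potentials converge weak-* and the boundary values converge. Parabolic $L^p$ estimates give a further subsequence that converges in $C([\varepsilon,1];C^1)$ for every $\varepsilon>0$. The limit is a nonzero solution of an equation (1).

By Lemma 1, the limit has finitely many zeros, all simple, at some time $s\in(0,1)$. The zero numbers of $w^i(s)$, and hence of $w^i(1)$, are therefore bounded for large $i$. Also, $|w^i_z(\pi,t)|$ is bounded below for $t$ near $s$. Both alternatives are contradicted, which proves (7).

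Let $n_0\le\infty$ be the first slow integer. Up to $n_0$, the sequence $D_n$ at least halves at each step. By (2), the integral of $|w_z(\pi,\cdot)|$ up to time $n_0+1$ is at most $C$. After that time $Z\le Z_0$, which proves (i). By Lemma 1, $w_z(\pi,\cdot)$ vanishes at most $Z_0$ times after $n_0+1$. We take these times as the crossings.

By (2) and (7), every $n$ satisfies

$$D_{n+1}\le\tfrac12D_n+C\int_n^{n+1}|w_z(\pi,t)|\,dt.$$

Summation gives $\int_W\|w\|\le C\int_W|w_z(\pi,\cdot)|+C$. If $W$ has no interior crossing, the flux has one sign on the part of $W$ after $n_0+1$, and the earlier part contributes at most $C$. This proves (6). ∎

Time averages need not converge for an arbitrary input. We therefore fix a free ultrafilter $\mathcal U$ on the positive integers. For a bounded measurable function $g$ on a half-line, define

$$\langle g\rangle:=\lim_{T\to\mathcal U}\frac1T\int_{t_0}^Tg(t)\,dt.$$

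This mean is linear, positive, translation invariant and independent of $t_0$. The *mean flux* of an $R$-solution is $M(x):=\langle r_x\rangle\in[-R,R]$. Applying (6) after the last crossing gives

$$|\mu(y)-\mu(x)|\le\langle\|y-x\|\rangle\le C|M(y)-M(x)|. \tag{8}$$

Thus the boundary value is a Lipschitz function of the mean flux. Extend it to a $C$-Lipschitz function $\Lambda:[-R,R]\to\mathbb R$. Banach's indicatrix formula then gives

$$\mu(x)=\Lambda(M(x)),\qquad \int_{\mathbb R}\#\Lambda^{-1}(\mu)\,d\mu=\int_{-R}^R|\Lambda'|\le2RC. \tag{9}$$

**Remark 1.** For equilibria of an autonomous equation, $\Lambda$ is the shooting map. In general, (9) says that almost every $\mu$ admits finitely many mean fluxes. Two solutions with the same mean flux could still separate at arbitrarily late times. The next section provides the means to exclude this.

## IV. Growth of Perturbations and Exceptional Boundary Values

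### A. Growth Estimates

For an $R$-solution $x$ and $0\le k\le Z_0$, define

$$A_k^x(t):=\log\|v_k[q_{xx}](t)\|.$$

We first compare growth under different potentials.

**Lemma 4.** *Let $q,q'\in\mathcal Q$ and $k\le Z_0$. Let $G$ be either of the functions*

$$\log\|v_k[q]\|+\log\|\psi_k[q']\|,\qquad \log\|v_k[q]\|-\log\|v_k[q']\|.$$

*Then, for $s\le t$,*

$$|G(s,t)|\le C+C\int_s^t\|q-q'\|\,d\tau. \tag{10}$$

*Proof.* On the simplex $S=\{0<z_0<\dots<z_k<\pi\}$, put

$$V=\det\big(v_i[q](z_j,t)\big)_{i,j=0}^k,\qquad \Psi=\det\big(\psi_i[q'](z_j,t)\big)_{i,j=0}^k.$$

Both vanish on $\partial S$. By Lemma 2(iii), neither vanishes in $S$. They satisfy

$$V_t=\Delta V+\sum_jq(z_j,t)V,\qquad -\Psi_t=\Delta\Psi+\sum_jq'(z_j,t)\Psi.$$

Since $V\Psi$ has one sign, $P(t):=\int_SV\Psi$ satisfies $|\dot P|\le(k+1)\|q-q'\||P|$.

By Lemma 2(ii), the ratio of $|P(t)|$ to $\prod_{i\le k}\|v_i[q](t)\|\|\psi_i[q'](t)\|$ is a positive continuous function on the compact set $\mathcal Q^2$. It therefore lies between $c$ and $C$. Hence the logarithm of this product obeys (10). Subtracting the corresponding logarithm for $k-1$ proves (10) for the first function. The second function is the difference of the first ones for $(q,q')$ and $(q',q')$. ∎

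Comparison with the zero potential shows that $\log\|v_k\|$ and $\log\|\psi_k\|$ change by at most $C$ in unit time.

The next lemma shows how a nearby solution with a different boundary value constrains $A_k^x$.

**Lemma 5.** *Let $x,y$ be $R$-solutions with $h=\mu(y)-\mu(x)\ne0$, and let $A=A_k^x$ with $k\le Z_0$. For an interval $[a,b]$ in their common domain with $b-a\ge2$, put $J=\int_a^b\|y-x\|\,dt$.*

*(i) For every $\tau\in[a,b]$,*

$$A(\tau)\ge\min\{A(a),A(b)\}-\log\frac1{|h|}-CJ-C. \tag{11}$$

*(ii) There is a time $t^*$, depending only on $k$ and the pair $\{x,y\}$, such that, if $t^*\notin(a,b)$,*

$$|A(a,b)|\ge\frac{c|h|(b-a)^2}{J}-CJ-\log\frac1{|h|}-C. \tag{12}$$

*Proof.* Put $w=\operatorname{sgn}(h)(y-x)$, $\psi=\psi_k[q_{xy}]$ and $p(t)=\int_0^\pi\psi w\,dz$. Integration by parts and (3) give

$$\dot p=|h|\,\psi_z(0,t)\ge c|h|\|\psi\|,\qquad |p|\le\pi\|\psi\|\|w\|\le C\|\psi\|. \tag{13}$$

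By Lemma 4 and (5), the increments of $A$ and of $-\log\|\psi\|$ within $[a,b]$ differ by at most $C+CJ$. It thus suffices to estimate $\psi$.

(i) Integrating (13) over a unit subinterval containing $\tau$ gives

$$c|h|\|\psi(\tau)\|\le p(b)-p(a)\le C\max\{\|\psi(a)\|,\|\psi(b)\|\}.$$

This proves (11).

(ii) The function $p$ is strictly increasing. Let $t^*$ be its zero, or any time if it has none. Suppose first that $p>0$ on $(a,b)$. By (13),

$$p(a+1)\ge c|h|\|\psi(a)\|,\qquad p(b)\le C\|\psi(b)\|,\qquad \frac{\dot p}{p}\ge\frac{c|h|}{\|w\|}.$$

The Cauchy–Schwarz inequality gives $\int_{a+1}^b\|w\|^{-1}\ge(b-a-1)^2/J$. Therefore

$$\log\frac{\|\psi(b)\|}{\|\psi(a)\|}\ge\frac{c|h|(b-a)^2}{J}-\log\frac1{|h|}-C.$$

If $p<0$ on $(a,b)$, then $|p(b-1)|\ge c|h|\|\psi(b)\|$ and $|p(a)|\le C\|\psi(a)\|$. Integrating $\dot p/|p|$ over $[a,b-1]$ gives the same lower bound for $\log(\|\psi(a)\|/\|\psi(b)\|)$. This proves (12). ∎

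### B. The Exceptional Set

Below, $T$ is called *dyadic* if $T=2^j$ for a positive integer $j$.

**Lemma 6.** *There is a set $E_R$ with $\dim_HE_R\le1/2$ such that the following hold for every $R$-solution $x$ with $\mu(x)\notin E_R$, and every $A=A_k^x$ with $k\le Z_0$.*

*(i) $\lim_{T\to\mathcal U}A(T)/T\ne0$.*

*(ii) For all large dyadic $T$ and all $t_x\le a\le\tau\le b\le2T$,*

$$A(\tau)\ge\min\{A(a),A(b)\}-T^{2/3}. \tag{14}$$

*(iii) For each $\theta\in\{1/4,1/5,\dots\}$ and all large dyadic $T$,*

$$\max_{[T,2T]}A-\min_{[T,2T]}A>T^{1-\theta}. \tag{15}$$

*(iv) If $x'$ is an $R$-solution with $\mu(x')=\mu(x)$ and $M(x)<M(x')$, then some $R$-solution $y$ has $\mu(y)\neq\mu(x)$ and $M(x)<M(y)<M(x')$.*

*Proof.* We bound separately the boundary values at which each property fails. For each such value, we choose a solution witnessing the failure.

*Property (i).* Suppose that (i) fails for $x$. Let $y$ be any $R$-solution with $h=\mu(y)-\mu(x)\ne0$, and put $D=\langle\|y-x\|\rangle>0$. In (12), fix a large $a>t^*$, divide by $b$, and let $b\to\mathcal U$. This gives $0\ge c|h|/D-CD$. By (8),

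$$|\mu(y)-\mu(x)|\le C|M(y)-M(x)|^2.$$

Witnesses whose mean fluxes lie in an interval of length $\delta$ therefore have boundary values in an interval of length $C\delta^2$. For every small $\delta$, the failure set is covered by $C/\delta$ such intervals, so its dimension is at most $1/2$.

*Property (ii).* Fix a large dyadic $T$ and consider witnesses to the failure of (14). Round $a$ up and $b$ down to integers. Since $A$ changes by at most $C$ in unit time, we still have $\tau\in[a,b]$, $b-a\ge2$ and

$$A(\tau)\le\min\{A(a),A(b)\}-T^{2/3}+C.$$

Label each witness by $a$, $b$ and the integers

$$\left\lfloor T^{-1/2}\int_a^{a+i\sqrt T}r_x\,dt\right\rfloor,\qquad 0\le i\le2\sqrt T.$$

Consecutive integers differ by at most $R+1$, so there are at most $e^{C\sqrt T}$ labels.

If $x$ and $y$ have the same label, then $|\int_a^s(r_y-r_x)|\le C\sqrt T$ for all $s\in[a,b]$. Split $[a,b]$ at the crossings and apply (6) to each of the at most $Z_0+1$ pieces. This gives $J\le C\sqrt T$. By (11),

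$$|\mu(y)-\mu(x)|\le\exp(-T^{2/3}+C\sqrt T).$$

The values at which (14) fails at scale $T$ are thus covered by $e^{C\sqrt T}$ intervals of length $\exp(-T^{2/3}/2)$. For every $\sigma>0$, the sum of the $\sigma$th powers of these lengths over all large dyadic $T$ is finite. Hence the values at which (14) fails for infinitely many $T$ form a set of dimension zero.

*Property (iii).* Fix $\theta$, $k$ and a large dyadic $T$. Put $\delta=T^{-\theta/2}$ and $N=\lceil B\delta^{-1/2}\rceil$, where the constant $B$ is chosen below. Suppose that (15) fails for $N$ solutions defined on $[T,\infty)$ whose boundary values are pairwise at least $\delta$ apart.

Each pair has at most $Z_0$ crossings and one time $t^*$. There is therefore an interval $[a,b]\subset[T,2T]$ of length

$$L=\frac{T}{(Z_0+1)N^2}$$

with none of these times in its interior. Two of the solutions, say $x$ and $y$, satisfy $|\int_a^b(r_y-r_x)|\le2RL/(N-1)$. Since $L\ge N$ for large $T$, (6) gives $J\le CL/N$. Then (12) yields

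$$|A_k^x(a,b)|\ge c\delta NL-\frac{CL}{N}-\log\frac1\delta-C\ge L\sqrt\delta-\log T,$$

provided that $B$ is large enough in terms of $c$ and $C$. The quantity $L\sqrt\delta$ is of order $T^{1-3\theta/4}$. For large $T$, this contradicts the failure of (15) for $x$.

The failure set at scale $T$ is consequently covered by $N$ intervals of length $2\delta$. For every $\sigma>1/2$, the sum of $N\delta^\sigma$ over dyadic $T$ converges. The values at which (15) fails infinitely often thus form a set of dimension at most $1/2$. The countable union over $k$ and $\theta$ has the same bound.

*Property (iv).* To each failure value, attach the nonempty interval $(M(x),M(x'))$ of a witnessing pair. Intervals attached to different values have no common endpoint, because $M$ determines $\mu$. Neither contains an endpoint of the other, by the failure of (iv). They are therefore disjoint, and the failure set is countable.

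Take $E_R$ to be the union of these four sets. ∎

**Remark 2.** Property (ii) excludes a long contraction followed by a long expansion, and property (iii) excludes long neutral stretches. The proof uses neither an invariant measure nor any recurrence of the input.

## V. Finiteness and Recurrence of Responses

### A. Arbitrary Inputs

**Theorem 1.** *Consider system (4) under Assumption 1. There is a set $E\subset\mathbb R$, depending on $f$, $u$ and $\nu$, with $\dim_HE\le1/2$ and the following properties.*

*(i) Any two bounded solutions $x,x'$ with the same boundary value $\mu\notin E$ satisfy exactly one of two alternatives. Either, for every $\varepsilon>0$,*

$$\|x(t)-x'(t)\|\le\exp(-t^{1-\varepsilon})\quad\text{for all large }t, \tag{16}$$

*or there is $L>0$ such that*

$$\left|\int_t^{t+L}(r_{x'}-r_x)\,ds\right|\ge1\quad\text{for all large }t. \tag{17}$$

*In the second case, $\liminf_{t\to\infty}\|x(t)-x'(t)\|>0$.*

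*(ii) For each positive integer $R$, there is a measurable function $N_R$ such that*

$$n_R(\mu)\le N_R(\mu)\quad(\mu\notin E),\qquad \int_{\mathbb R}N_R(\mu)\,d\mu\le C(R,K_R). \tag{18}$$

*(iii) Suppose that the system is dissipative, in the sense that $xf(z,x,u)\le-1$ whenever $|x|\ge R_0$, for some $R_0$. Then, for almost every $\mu$, there are finitely many solutions $\gamma_1,\dots,\gamma_n$ such that every solution, from any continuous initial state and any initial time, merges with exactly one of them at the rate (16).*

*Proof.* Let $E$ be the union of the sets $E_R$ over positive integers $R$. Let $x,x'$ be $R$-solutions with the same boundary value $\mu\notin E$. We show that different mean fluxes give (17) and equal mean fluxes give (16).

*Step 1: different mean fluxes.* Suppose that $M(x)<M(x')$, and take $y$ from Lemma 6(iv). Since $\|y-x\|\ge|\mu(y)-\mu|>0$, inequality (6) shows that, for $L$ large enough,

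$$F(t):=\int_t^{t+L}(r_y-r_x)\,ds$$

satisfies $|F(t)|\ge1$ for all large $t$. The function $F$ is continuous and $\langle F\rangle=L(M(y)-M(x))>0$, so eventually $F\ge1$. The same argument applies to $r_{x'}-r_y$, and adding the two inequalities gives (17).

By (2), the left side of (17) is at most $C_L\|x'(t-1)-x(t-1)\|$. Hence the solutions stay uniformly apart.

*Step 2: equal mean fluxes give very close approaches.* Suppose that $M(x)=M(x')$ and put $w=x'-x$. If $\|w(t)\|=O(2^{-t})$, then (16) holds. Otherwise, Lemma 3(i) shows that the limiting zero number $k$ is at most $Z_0$.

Put $g=\log\|w\|$ and $A=A_k^x$. By Lemma 2(iv), Lemma 4 and (5), there is $t_0$ such that

$$|g(s,t)-A(s,t)|\le C+C\int_s^t\|w\|\,d\tau,\qquad t_0\le s\le t. \tag{19}$$

Subtract a constant from $A$ so that $A(t_0)=0$.

By (8), $\langle\|w\|\rangle=0$. Thus $g(T)/T$ and $A(T)/T$ have the same limit along $\mathcal U$. This limit is nonpositive because $w$ is bounded, and it is nonzero by Lemma 6(i). Hence there are $\eta>0$ and arbitrarily large times $\tau$ with

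$$g(\tau)\le-\eta\tau,\qquad A(\tau)\le-\eta\tau. \tag{20}$$

*Step 3: contraction continues.* Fix $\theta\in\{1/4,1/5,\dots\}$. Let $T$ be large and dyadic, and suppose that

$$t_0\le\tau\le T,\qquad A(\tau)\le-3T^{2/3}. \tag{21}$$

Applying (14) with $a=t_0$ gives $A\le-2T^{2/3}$ on $[\tau,2T]$. Applying it again, with any $s\in[\tau,2T]$ as the middle time, gives

$$A(t)\le A(s)+T^{2/3},\qquad \tau\le s\le t\le2T. \tag{22}$$

The oscillation in (15) exceeds $T^{2/3}$, so it must come from a decrease. Using (22) before and after that decrease, we obtain

$$A(2T)\le A(\tau)-T^{1-\theta}+2T^{2/3}\le A(\tau)-\tfrac12T^{1-\theta}.$$

In particular, (21) holds with $(\tau,T)$ replaced by $(2T,2T)$, and the argument can be repeated.

Now take a large $\tau$ satisfying (20), and the dyadic $T$ with $T/2<\tau\le T$. Then (21) holds, and iteration gives

$$A(\tau,t)\le\begin{cases}T^{2/3},&\tau\le t\le2T,\\ -t^{1-\theta}/9,&t\ge2T.\end{cases} \tag{23}$$

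*Step 4: the solutions merge.* As long as $\int_\tau^t\|w\|\le1$, inequalities (19) and (20) give

$$\|w(t)\|\le Ce^{-\eta\tau}e^{A(\tau,t)}. \tag{24}$$

By (23), the integral of the right side over $[\tau,\infty)$ is at most $Ce^{-\eta\tau}(2Te^{T^{2/3}}+1)$. This is less than $1$ when $\tau$ is large. By continuity, (24) therefore holds for all $t\ge\tau$. Since $\theta$ can be arbitrarily small, (16) follows. This proves (i).

*Step 5: counting.* For $\mu\notin E$, two $R$-solutions merge exactly when their mean fluxes agree. Thus (9) proves (ii), with $N_R(\mu)=\#\Lambda^{-1}(\mu)$.

In the dissipative case, comparison with spatially constant supersolutions and subsolutions shows that every solution is global and eventually bounded by $\max\{R_0,|\mu|,|\nu|\}+1$. By smoothing, all solutions with a given $\mu$ eventually become $R$-solutions for one common $R$. For almost every $\mu$, all the numbers $N_R(\mu)$ are finite. This proves (iii). ∎

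**Remark 3.** Theorem 1 includes unstable responses and the initial states on basin boundaries. It is thus a counterpart, for arbitrary time dependence and almost every boundary value, of the convergence theorems [3], [4], [6], [7]. The time after which (16) holds depends on the two solutions.

### B. Recurrent Inputs

A bounded, uniformly continuous signal is *recurrent* if the closure of its forward translates, under locally uniform convergence, is a compact minimal set. Each finite segment of such a signal reappears, to any prescribed accuracy, with bounded waiting times. Periodic, almost periodic and uniformly continuous almost automorphic inputs are recurrent.

**Theorem 2.** *Suppose that Assumption 1 holds, that $u$ is recurrent, and that $f$ is continuous in $u$, uniformly in $z$ and bounded $x$. For every $\mu\notin E$, each bounded solution of (4) merges, at the rate (16), with a solution $\gamma$ such that the joint signal $(u,\gamma)$ is recurrent in $\mathbb R^p\times C^1[0,\pi]$.*

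*Proof.* Let $H$ be the closure of the forward translates of $u$. Take $t_1=t_x+1$ and put $u_1=u(t_1+\cdot)$ and $y_1=(u_1,x(t_1))$. Translating the input and solving (4) defines a continuous semiflow $\Pi_t$ on the closure $Y\subset H\times C^1$ of the forward orbit of $y_1$. By smoothing, $Y$ is compact.

We apply the Auslander–Ellis argument [19] within the fiber over $u_1$. The set

$$\mathcal E=\bigcap_{T>0}\overline{\{\Pi_t:t\ge T\}}\subset Y^Y$$

is a compact right-topological semigroup under composition. Choose a minimal left ideal $I$. It is closed, and $\mathcal Ea=I$ for every $a\in I$. The compact invariant set $Iy_1$ is minimal, because the limit set of each of its points $ay_1$ is $\mathcal Eay_1=Iy_1$.

Since $H$ is minimal, $Iy_1$ projects onto $H$. The elements $a\in I$ for which $ay_1$ has first coordinate $u_1$ therefore form a nonempty closed subsemigroup. By the Ellis–Numakura lemma, it contains an idempotent $e$.

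The point $ey_1$ defines a bounded solution $\gamma$ on $[t_1,\infty)$ with the same input and boundary value as $x$. Since $ey_1$ lies in a minimal set, $(u,\gamma)$ is recurrent. The map $e$ sends $y_1$ and $ey_1$ to the same point, so $\liminf_{t\to\infty}\|x(t)-\gamma(t)\|=0$. Theorem 1(i) now forces (16). ∎

**Remark 4.** For these inputs and boundary values, the state recurrence assumed in [1] follows from boundedness, up to a vanishing transient. Moreover, any finite vector of modal coordinates of $\gamma$ is recurrent jointly with $u$. This joint recurrence is what the excitation lemma of deterministic learning [2] requires.

## VI. Fault Detection and Isolation Scheme

### A. Reference Bank and Decision Making

Consider operating modes with reaction terms $f+\phi^l$, $l=0,\dots,N$, where $\phi^0=0$ is the normal mode. Suppose that each satisfies Assumption 1 and is dissipative. By Theorem 1, for almost every $\mu$, each mode $l$ has finitely many responses, represented by $\gamma_1^l,\dots,\gamma_{n_l}^l$. Fix such a $\mu$.

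Let $P_mx\in\mathbb R^m$ be the first $m$ coefficients of $x$ in the orthonormal sine basis. Suppose that reference signals $\bar x_i^l$ are available with $|\bar x_i^l-P_m\gamma_i^l|\le\xi$ for large times, where $\xi>0$. Define windowed residuals, as in [1], by

$$e_i^l(t)=\int_{t-1}^t|P_mx-\bar x_i^l|\,ds.$$

**Decision making.** Mode $l$ is *retained* if at least one of its residuals eventually stays at or below $2\xi$, and is *rejected* otherwise. A fault is detected if mode $0$ is rejected. It is isolated if exactly one faulty mode is retained.

### B. Detectability and Isolatability Conditions

**Theorem 3.** *In the setting above, suppose that from some unknown time onward the plant has the reaction term $f+\phi$, which satisfies Assumption 1, and that its solution $x$ is bounded.*

*(i) If $\phi=\phi^l$, then mode $l$ is retained for every $m\ge1$ and every $\xi>0$, whatever the initial state and the fault time.*

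*(ii) Let $\zeta\in C_c^\infty((0,\pi)\times(-1,0))$. There is a constant $C_\zeta$, independent of $m$ and $\xi$, such that mode $l$ is rejected whenever*

$$\limsup_{t\to\infty}\left|\iint(\phi-\phi^l)\big(z,x(z,t+s),u(t+s)\big)\zeta(z,s)\,dz\,ds\right|>C_\zeta\left(\xi+\frac1m\right). \tag{25}$$

*Proof.* (i) After the fault time, $x$ is a solution of mode $l$. It merges with some $\gamma_i^l$, so $\limsup e_i^l\le\xi$.

(ii) Suppose that $e_i^l\le2\xi$ eventually, and put $w=x-\gamma_i^l$. This function vanishes at both ends and is eventually bounded in $C^1$. Hence $\|w\|_{L^2}\le|P_mw|+C/m$, and

$$\int_{t-1}^t\|w\|_{L^2}\,ds\le3\xi+C/m$$

for large $t$. Along $x$, we have $\phi-\phi^l=w_t-w_{zz}-qw$ with $q$ bounded. Testing this identity against $\zeta$ and integrating by parts contradicts (25), for a suitable $C_\zeta$. ∎

**Remark 5.** The size of the bank does not grow as $\xi\to0$, and the threshold needs no margin for neglected fast modes. Every mismatch with a positive left side in (25), however small, is rejected once $m$ is large and $\xi$ is small. These decisions are asymptotic. We do not bound the decision time or construct the reference signals from a finite training record.

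## VII. Example Studies

### A. The Catalytic Rod

The rod studied in [1] has the reaction term

$$f=50\big(e^{-4/(1+x)}-e^{-4}\big)+2\big(b(z)u-x\big),$$

with $b$ bounded. Extend $e^{-4/(1+x)}$ by zero for $x\le-1$. The resulting system satisfies Assumption 1 and is dissipative. The same holds under the three fault types in the first study of [1], which change $b$, change the coefficient $50$, or add $\mathbf 1_{[1,1.3]}(z)x$.

Thus, for any bounded input and almost every temperature at one end, each mode has finitely many responses. They have recurrent representatives if the input is recurrent. The theorems do not decide whether one prescribed temperature is exceptional.

### B. Recurrence Can Fail at an Exceptional Value

We use the classical device of an almost periodic function with an unbounded primitive. Let $\mu=\nu=0$ and

$$f(x,u)=(1+u)x-(|x|-1)_+^3\operatorname{sgn}x,\qquad u(t)=\sum_{j\ge1}10^{-j}\cos(100^{-j}t).$$

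The system is dissipative, and the primitive of $u$ is $U(t)=\sum_{j\ge1}10^j\sin(100^{-j}t)$. At $t=\frac\pi2100^j$, we have $U\ge\frac8910^j$. At $t=\frac{3\pi}2100^j$, we have

$$U\le\left(-1+\frac19+\frac\pi6\right)10^j<-\frac{10^j}3.$$

The solution starting from $\sin z$ satisfies $0\le x\le e^{U(t)}\sin z$, so $\liminf\|x(t)\|=0$. If $\|x(t)\|\le1$ for all large $t$, the equation would eventually be linear. Then $\int x\sin z\,dz$ would be a positive multiple of $e^{U(t)}$, which is unbounded. Hence $\limsup\|x(t)\|\ge1$, and the solutions $x$ and $0$ neither merge nor stay apart.

Suppose that $x$ merged with a solution $\gamma$ such that $(u,\gamma)$ is recurrent. The minimal set of $(u,\gamma)$ would meet the closed invariant set $H\times\{0\}$, and so be contained in it. This gives $\gamma=0$, a contradiction. The exceptional set in Theorem 2 therefore cannot be removed.

### C. The Dimension 1/2 Is Optimal

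Let $\mathcal C$ be a symmetric Cantor set of measure zero with $2^{j-1}$ gaps of length $\ell_j=2^{-j}j^{-2}$ at stage $j$. Define

$$G(r)=\int_0^r\min\{1,\operatorname{dist}(s,\mathcal C)\}\,ds.$$

The function $G$ is strictly increasing, and $G'$ is Lipschitz and vanishes on $\mathcal C$. A gap of length $\ell_j$ is mapped to one of length $\ell_j^2/4$. Thus $G(\mathcal C)$ is a symmetric Cantor set whose $2^j$ intervals at stage $j$ have length of order $4^{-j}j^{-4}$. Its dimension is $1/2$.

Choose a smooth $\chi\ge0$ that equals $\cos z$ near $0$ and vanishes near $\pi$. Put

$$X(z,r)=r\sin z+G(r)\chi(z).$$

For $0<z<\pi$, let $\rho(z,\cdot)$ be the inverse of $X(z,\cdot)$, and define

$$f(z,x)=x-(\chi''+\chi)(z)\,G(\rho(z,x)).$$

Since $X_r\ge\sin z$ and $\chi''+\chi$ has compact support in $(0,\pi)$, Assumption 1 holds.

For $\nu=0$, the function $X(\cdot,r)$ is an equilibrium with boundary value $G(r)$ and flux $-r$. Uniqueness for the stationary initial value problem at $\pi$ shows that there are no other equilibria.

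Fix $r\in\mathcal C$ and $\mu=G(r)$. The solution $x$ starting from $X(\cdot,r)+\sin z$ stays between $X(\cdot,r)$ and $X(\cdot,r+1)$. The equation is a gradient system with a unique equilibrium, so $w=x-X(\cdot,r)\ge0$ tends to zero. Since $f_x(z,X(z,r))=1$,

$$\frac d{dt}\int_0^\pi w\sin z\,dz\ge-C\|w\|\int_0^\pi w\sin z\,dz.$$

The integral can tend to zero only if $\int^\infty\|w\|\,dt=\infty$. Hence neither (16) nor (17) holds. Any exceptional set for Theorem 1(i) must contain $G(\mathcal C)$, and so has dimension at least $1/2$.

## VIII. Conclusions

We have studied semilinear parabolic systems on an interval, with constant Dirichlet data, a locally Lipschitz state derivative of the reaction term, and an arbitrary bounded input. Outside a set of boundary values of dimension at most $1/2$, bounded solutions either merge at the rate $\exp(-t^{1-o(1)})$ or stay uniformly apart, and recurrent inputs produce asymptotically recurrent solutions. For almost every boundary value, a dissipative system has only finitely many responses. This establishes, for almost every boundary value, the recurrence and the finite reference bank on which learning-based FDI relies. Other boundary conditions, gradient-dependent reaction terms and bounds on transient times are not treated here.
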